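# How Often Must the Lower Level Be Global? Solving Federated Bilevel Problems through Local Lower Level Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization has two standard formulations. With local lower level problems, clients exchange only the $p$-dimensional upper variable. With a global lower level problem, existing algorithms also exchange $d$-dimensional lower level vectors in every round. We determine how much of this extra communication is necessary.

We propose FedBiO-Tilt, which solves the global problem by adding linear terms to the local problems and refreshing them occasionally. Let $\zeta_g$ and $\zeta_H$ bound the dissimilarity of the lower level gradients and Hessians. The algorithm reaches $\|\nabla h\|^2\le\epsilon$ in $O(\epsilon^{-1})$ iterations, and it synchronizes the lower level in a fraction of them of order
$$\delta_*=\min\{\zeta_H,\ \zeta_g^{1/2},\ p^{1/2}\epsilon^{1/4}\}.$$
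Each client communicates $\tilde O((p+\delta_*d)/\epsilon+d)$ bits. For a fixed number of clients, at least polylogarithmic $p$, and $\sqrt\epsilon$ below the gradient dissimilarity, we prove a matching lower bound. It holds for every randomized protocol that makes subexponentially many oracle calls, however its messages are encoded. When all dissimilarities equal $\zeta$, the required number of $d$-dimensional messages jumps from zero to $\tilde\Theta(1/\zeta)$ near $\epsilon=\zeta^2$.

## 1 Introduction

Bilevel optimization models tasks, such as hyper-parameter tuning, in which one objective is evaluated at the minimizer of another. In Federated Learning both objectives are spread over $M$ clients, and communication is the main cost. Li, Huang and Huang [1] study two versions of this problem. The first has a global lower level problem:
$$\min_{x\in\mathbb R^p}h(x):=\frac1M\sum_{m=1}^Mf^{(m)}(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}\frac1M\sum_{m=1}^Mg^{(m)}(x,y).\tag{1}$$
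The second has local lower level problems:
$$\min_{x\in\mathbb R^p}h_{\rm loc}(x):=\frac1M\sum_{m=1}^Mf^{(m)}(x,y^{(m)}_x),\qquad y^{(m)}_x=\arg\min_{y\in\mathbb R^d}g^{(m)}(x,y).\tag{2}$$

They give a separate algorithm for each version, with about $\epsilon^{-1}$ rounds in both cases. The rounds differ in size. For Eq. (2) only vectors in $\mathbb R^p$ are averaged, while for Eq. (1) every round also averages vectors in $\mathbb R^d$. When $x$ is a list of hyper-parameters and $y$ is a model, these vectors account for almost all of the traffic. This leads to our question: *if clients want to solve the global problem, for how long can they keep their lower level problems local?*

**Table 1. Communication needed to find an $\epsilon$-stationary point.** The number of clients and the regularity constants are fixed, and logarithmic factors are omitted. Volume is counted in real numbers for earlier work and in bits for ours.

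| Lower level | Algorithm | Rounds | Volume per client |
|---|---|---|---|
| Local | FedBiOAcc-Local [1] | $\epsilon^{-1}$ | $p\epsilon^{-1}$ |
| Global | FedNest [3] | $\epsilon^{-2}$ | $(p+d)\epsilon^{-2}$ |
| Global | FedBiOAcc [1], SimFBO [4] | $\epsilon^{-1}$ | $(p+d)\epsilon^{-1}$ |
| Global | **FedBiO-Tilt (Theorem 3.5)** | $\epsilon^{-1}$ | $(p+\delta_*d)\epsilon^{-1}+d$ |
| Global | **Lower bound (Theorem 4.1)** | | $(p+\delta_*d)\epsilon^{-1}+d$ |

Our **contributions** are the following:

1. We show that suitably tilted local problems reproduce the global hyper-gradient, and that the tilts stay accurate for many iterations. The resulting algorithm needs no assumption beyond those of [1]. It sends $\tilde O(1+\min\{\zeta_H\epsilon^{-1},\sqrt{\zeta_g}\,\epsilon^{-1},\sqrt p\,\epsilon^{-3/4}\})$ lower level vectors.
2. We prove that each of these terms is necessary, as is the upper level cost $p/\epsilon$. The lower bound makes no span assumption and no assumption on how messages are compressed.
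3. We show that the limit on oracle calls in the lower bound cannot be removed. Computation exponential in $p$ can reduce the lower level traffic by a further factor $\zeta_g$.

**Notations.** We write $\tau=\sqrt\epsilon$ with $\epsilon\le1/2$, and call $x$ $\epsilon$-stationary if $\|\nabla h(x)\|\le\tau$. Matrix norms are operator norms, and $D$ denotes the Jacobian. A bar, or an omitted client index, denotes the average over clients. The positive constants $c,C$ may change from line to line and depend only on the regularity constants of Section 3.1. The symbol $\tilde O$ hides powers of $\log(Mpd/\epsilon)$.

## 2 Related Works

FedNest [3] estimates the hyper-gradient of Eq. (1) with an inner loop of communication. FedBiOAcc [1], SimFBO [4] and FedMSA [5] update the upper variable, the lower variable and the solution of a linear system locally, and synchronize all three in every round. He et al. [6] compress the messages of both levels. For fixed $M$, their round bounds grow at least in proportion to the compression ratio. Gao [7] averages local hyper-gradients for homogeneous clients, and Niu et al. [8] study heterogeneity for Eq. (2). We know of no earlier result that determines the communication required by each level of Eq. (1).

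Our algorithm borrows two ideas. A constant tilt of the lower objective is the gradient correction of DANE [9] and SCAFFOLD [10]. Refreshing a matrix once per $p$ cheap steps, which gives a factor $\sqrt p$, is the lazy Hessian schedule of Doikov, Chayti and Jaggi [11].

Bit complexity in optimization goes back to Tsitsiklis and Luo [12]. Our lower bound uses a chain of hidden directions, as in Carmon et al. [13], and gives alternate links to different clients, as in [14, 15]. The chain must be much longer than the dimension $p$. Hidden paths in low dimension appear in [16, 17], and the recent preprints [18, 19] show that gradient descent is optimal already in fixed dimension. We therefore claim no novelty for low-dimensional query hardness itself. We need a path whose links can be divided among clients and locked by the lower level, so we construct one from scratch. Its merging of checkpoints is inspired by the incrementally verifiable counters of [20].

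## 3 Solving the Global Problem with Local Lower Level Problems

### 3.1 Assumptions

Let $H^{(m)}=\nabla_{y^2}g^{(m)}\in\mathbb R^{d\times d}$ and $J^{(m)}=D_x\nabla_yg^{(m)}\in\mathbb R^{d\times p}$. We work in the setting of [1].

**Assumption 3.1.** Each $f^{(m)}$ is $L$-smooth with $\|\nabla f^{(m)}\|\le C_f$. At the initial point $x=0$, both $h(0)-\inf h$ and $\|y_0\|$ are at most $\Delta$.

**Assumption 3.2.** Each $g^{(m)}$ is $L$-smooth and $\mu$-strongly convex in $y$. The maps $J^{(m)}$ and $H^{(m)}$ are Lipschitz with constants $L_{xy}$ and $L_{y^2}$.

**Assumption 3.3.** Each client has unbiased oracles of bounded variance for the first and second order derivatives used below.

**Assumption 3.4.** For all clients $m,j$ and at every point,
$$\|\nabla f^{(m)}-\nabla f^{(j)}\|\le\zeta_f,\qquad\|\nabla g^{(m)}-\nabla g^{(j)}\|\le\zeta_g,$$
$$\|J^{(m)}-J^{(j)}\|\le\zeta_H,\qquad\|H^{(m)}-H^{(j)}\|\le\zeta_H.$$

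We call $\mu,L,C_f,L_{xy},L_{y^2},\Delta$ the regularity constants. We take $\zeta_g,\zeta_H\in(0,1]$. The value $\zeta_f=2C_f$ is always valid, so the upper objectives need not be similar. Define
$$\delta=\min\{\zeta_H,\sqrt{\zeta_g}\},\qquad\delta_*=\min\{\delta,\sqrt{p\tau}\}.$$

With all derivatives evaluated at $(x,y_x)$, implicit differentiation gives
$$Y_x:=Dy_x=-H^{-1}J,\qquad u_x:=H^{-1}\nabla_yf,\qquad\nabla h(x)=\nabla_xf-J^\top u_x.$$
These three maps are bounded and Lipschitz, since they are built from sums and products of such maps (see [2]). Let $\bar L$ be a Lipschitz constant of $\nabla h$.

### 3.2 The FedBiO-Tilt Algorithm

The global solutions $y_x$ and $u_x$ do not solve the equations of client $m$. They leave the **residuals**
$$A^{(m)}(x)=\nabla_yg^{(m)}(x,y_x),\qquad Q^{(m)}(x)=\nabla_yf^{(m)}(x,y_x)-H^{(m)}(x,y_x)u_x.$$
Given an affine map $a^{(m)}:\mathbb R^p\to\mathbb R^d$ with slope $E^{(m)}$ and a vector $b^{(m)}\in\mathbb R^d$, define the **tilted objectives**
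$$\tilde g^{(m)}(x,y)=g^{(m)}(x,y)-\langle a^{(m)}(x),y\rangle,\qquad\tilde f^{(m)}(x,y)=f^{(m)}(x,y)-\langle b^{(m)},y\rangle.$$
Let $\tilde y^{(m)}_x$ minimize $\tilde g^{(m)}(x,\cdot)$, and put $\tilde h^{(m)}(x)=\tilde f^{(m)}(x,\tilde y^{(m)}_x)$. Client $m$ can compute $\nabla\tilde h^{(m)}$ without communicating.

Tilts that sum to zero leave Eq. (1) unchanged but alter Eq. (2). We use this freedom to make the two hyper-gradients agree near the current iterate.

> **Algorithm 1 (FedBiO-Tilt)**
>
> **Input:** step length $\eta=\tau/(4\bar L)$ and period $I=\lceil c_0/\delta_*\rceil$, for a small constant $c_0\le1$. Set $x_0=0$ and $E^{(m)}=0$.
>
> **For** $t=0,1,2,\dots$:
>
> 1. If $I$ divides $t$, synchronize the lower level:
>    - Compute $y_{x_t}$ and $u_{x_t}$ by distributed gradient descent.
>    - If $\delta_*<\delta$ and $pI$ divides $t$, also compute $Y_{x_t}$ and set $E^{(m)}=J^{(m)}+H^{(m)}Y_{x_t}$, evaluated at $(x_t,y_{x_t})$.
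>    - Set $a^{(m)}(x)=A^{(m)}(x_t)+E^{(m)}(x-x_t)$ and $b^{(m)}=Q^{(m)}(x_t)$.
> 2. Each client sends $\nabla\tilde h^{(m)}(x_t)\in\mathbb R^p$. The server broadcasts the average $\nu_t$.
> 3. If $\|\nu_t\|\le\tau/2$, return $x_t$. Otherwise set $x_{t+1}=x_t-\eta\nu_t/\|\nu_t\|$.

The quantities $A^{(m)}(x_t)$, $Q^{(m)}(x_t)$, $E^{(m)}$ and $\nabla\tilde h^{(m)}(x_t)$ only need to be computed to error $c_0\tau$.

**Comparison with FedBiOAcc.** FedBiOAcc controls the drift of the local copies of $y$ and $u$ by averaging them in every round. In Algorithm 1 the local solutions of the linear system may drift apart by much more than $\tau$. Lemma A.2 shows that the leading effect of this drift cancels across clients. What remains is multiplied by the error in the slope $E^{(m)}$, which is $O(\delta_*)$.

### 3.3 Convergence Analysis

**Theorem 3.5.** *Suppose Assumptions 3.1–3.4 hold.*

*(a) With probability at least $1-\epsilon$, Algorithm 1 returns an $\epsilon$-stationary point after $O(\epsilon^{-1})$ iterations and $O(1+\delta_*/\epsilon)$ lower level synchronizations. It uses $\tilde O(\epsilon^{-1})$ rounds, and each client sends and receives*
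$$\tilde O\Big(\frac{p+\delta_*d}{\epsilon}+d\Big)\ \text{bits}.$$
*Each client makes $O(\epsilon^{-1}\log(p/\epsilon))$ oracle calls if the oracles are exact, and polynomially many otherwise.*

*(b) If $\tau\ge C(\zeta_g+\delta(\zeta_f+\zeta_H))$, then Step 1 can be omitted and all tilts set to zero. No lower level vector is sent, and $\tilde O(p/\epsilon)$ bits suffice.*

Even under constant heterogeneity, part (a) sends only $\tilde O(\sqrt p\,\epsilon^{-3/4})$ lower level vectors. The reason is that $A^{(m)}$ has a Lipschitz derivative, so it can be predicted to second order although $\nabla h$ cannot.

For Eq. (2), reference [1] measures heterogeneity by $\|y_x^{(m)}-y_x^{(j)}\|\le\zeta_{g^*}$. This condition gives $\|\nabla_yg(x,y_x^{(m)})\|\le L\zeta_{g^*}$, and hence $\|A^{(m)}\|\le L^2\zeta_{g^*}/\mu$. Our proof uses $\zeta_g$ only to bound $\|A^{(m)}\|$, so the theorem also holds with $\zeta_{g^*}$ in place of $\zeta_g$.

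## 4 Lower Bound for Global Lower Level Problems

We use the standard blackboard model with shared randomness. Parties write bits that everyone can read, and the transcript determines who writes next. A query by client $m$ at $(x,y)$ returns the exact values and all derivatives of $f^{(m)}$ and $g^{(m)}$ at that point. The server has no oracle. Computation between queries is unrestricted, and any one designated party may produce the output.

**Theorem 4.1.** *Let $\mu=1/2$, $L=2$ and $C_f=L_{xy}=L_{y^2}=\Delta=1$. There are absolute constants $c,C$ such that the following holds. Suppose $M\ge2$, $d\ge1$, $\epsilon\le c$, and*
$$p\ge C\log^2(1/\epsilon),\qquad\min\{\zeta_f,\zeta_g\}\ge C\sqrt\epsilon\,\log^3(1/\epsilon).$$
*Consider a protocol that makes at most $\exp(cp/\log(1/\epsilon))$ queries and writes at most $B$ bits in total. If it finds an $\epsilon$-stationary point of Eq. (1) with probability at least $2/3$ on every instance satisfying Assumptions 3.1–3.4, then*
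$$B\ge\frac{c}{\log^7(1/\epsilon)}\Big(\frac{p+\delta_*d}{\epsilon}+d\Big).$$

For fixed $M$ this matches Theorem 3.5(a) up to logarithmic factors.

**A threshold.** Let $\zeta_f=\zeta_g=\zeta_H=\zeta$ be small, and let $d$ be large. For $\epsilon\ge C\zeta^2$, the lower level never has to be communicated. Once $\epsilon$ is below $\zeta^2$ by a polylogarithmic factor, the optimal number of $d$-bit messages is $\tilde\Theta(\min\{\zeta/\epsilon,\sqrt p\,\epsilon^{-3/4}\})$. At the threshold this is already $\tilde\Theta(1/\zeta)$, so the jump is larger for more similar clients.

**Idea of the proof.** A stationary point can be reached only by collecting about $\epsilon^{-1}$ passwords in order. Each password reveals the next, and two teams of clients own alternate links. This forces $\tilde\Omega(p)$ bits per link. A fraction $\delta_*$ of the links also requires the lower variable to be near a random key in $\mathbb R^d$. One team owns these links, while only the other team's lower objective produces the keys. Each key therefore costs $\Omega(d)$ bits.

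Some limit on the number of queries is necessary.

**Proposition 4.2.** *Suppose Assumptions 3.1, 3.2 and 3.4 hold, the oracles are exact, and $\zeta_g\ge\tau$. There is a protocol that finds an $\epsilon$-stationary point with $\epsilon^{-O(p)}$ queries and $\tilde O(\epsilon^{-O(p)}+d+d\zeta_g\delta/\epsilon)$ bits per client.*

For example, take $\zeta_g=\zeta_H=\epsilon^{1/4}$ and $d$ very large. This protocol sends $\tilde O(d\epsilon^{-1/2})$ bits, while every protocol covered by Theorem 4.1 needs $\tilde\Omega(d\epsilon^{-3/4})$.

## 5 Conclusion

A global lower level problem can be treated as local in all but an $O(\delta_*)$ fraction of the iterations, and the resulting bit complexity is optimal up to logarithmic factors in the range of Theorem 4.1.

The bounds match for a fixed number of clients and fixed regularity constants. We have not optimized the sample complexity under noisy oracles, and we report no experiments. The range $\zeta_g\ll\tau\ll\delta(\zeta_f+\zeta_H)$, which is empty when $\zeta_H\le\zeta_g$, remains open.

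## A Proof for the FedBiO-Tilt Algorithm

### A.1 Hyper-Gradient Bias

**Lemma A.1.** *The residuals satisfy $\sum_mA^{(m)}=\sum_mQ^{(m)}=0$ and*
$$\|A^{(m)}\|\le\zeta_g,\qquad\|DA^{(m)}\|\le C\delta,\qquad\|Q^{(m)}\|\le C\min\{1,\zeta_f+\zeta_H\}.$$
*The maps $DA^{(m)}$ and $Q^{(m)}$ are $C$-Lipschitz.*

*Proof.* The sums vanish by the definitions of $y_x$ and $u_x$. Subtracting these zero averages gives
$$A^{(m)}=\nabla_yg^{(m)}-\nabla_yg,\qquad Q^{(m)}=\nabla_yf^{(m)}-\nabla_yf-(H^{(m)}-H)u_x,$$
$$DA^{(m)}=J^{(m)}+H^{(m)}Y_x=(J^{(m)}-J)+(H^{(m)}-H)Y_x.$$
These formulas give the Lipschitz properties, the bounds on $A^{(m)}$ and $Q^{(m)}$, and $\|DA^{(m)}\|\le C\zeta_H$.

For a unit vector $e$ and $r>0$, Taylor's formula gives $r\|DA^{(m)}(x)e\|\le2\zeta_g+Cr^2$. Taking $r=\sqrt{\zeta_g}$ yields $\|DA^{(m)}\|\le C\sqrt{\zeta_g}$. ∎

**Lemma A.2.** *Suppose $\|E^{(m)}\|,\|b^{(m)}\|\le C$ for all $m$. Then at every $x$,*
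$$\Big\|\frac1M\sum_m\nabla\tilde h^{(m)}-\nabla h\Big\|\le C\max_m\Big(\|a^{(m)}-A^{(m)}\|+\|E^{(m)}-DA^{(m)}\|\,\|b^{(m)}-Q^{(m)}\|\Big)+C\big(\|\bar E\|+\|\bar b\|\big).$$

*Proof.* Implicit differentiation gives $\nabla\tilde h^{(m)}(x)=\tilde\Phi^{(m)}(x,\tilde y_x^{(m)})$, where
$$\tilde\Phi^{(m)}=\nabla_xf^{(m)}-(J^{(m)}-E^{(m)})^\top(H^{(m)})^{-1}(\nabla_yf^{(m)}-b^{(m)}).$$
This map is $C$-Lipschitz in $y$. Strong convexity gives $\|\tilde y_x^{(m)}-y_x\|\le\|a^{(m)}(x)-A^{(m)}(x)\|/\mu$. We may therefore evaluate $\tilde\Phi^{(m)}$ at $(x,y_x)$, at the cost of the first term of the bound. At that point,
$$(H^{(m)})^{-1}(\nabla_yf^{(m)}-b^{(m)})=u_x+(H^{(m)})^{-1}(Q^{(m)}-b^{(m)}),$$
$$J^{(m)}-E^{(m)}=(DA^{(m)}-E^{(m)})-H^{(m)}Y_x.$$
Substituting, averaging over $m$, and using $\sum_mQ^{(m)}=0$, we obtain
$$\frac1M\sum_m\tilde\Phi^{(m)}(x,y_x)=\nabla h+\bar E^\top u_x-Y_x^\top\bar b-\frac1M\sum_m(DA^{(m)}-E^{(m)})^\top(H^{(m)})^{-1}(Q^{(m)}-b^{(m)}).$$
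Taking norms proves the claim. ∎

### A.2 Tilt Drift

**Lemma A.3.** *If $c_0$ is small enough, then $\|\nu_t-\nabla h(x_t)\|\le\tau/8$ at every iteration.*

*Proof.* The constants in this proof do not depend on $c_0\le1$. Let $x'$ be the point of the last synchronization. Then
$$r:=\|x_t-x'\|\le(I-1)\eta\le c_0\eta/\delta_*.$$

We claim that $\|E^{(m)}-DA^{(m)}(x)\|\le C\delta_*$ on the segment $[x',x_t]$. If $\delta_*=\delta$, then $E^{(m)}=0$ and Lemma A.1 gives the claim. Otherwise $\delta_*^2=p\tau$ and $\tau\le\delta_*\le1$. The segment then lies within distance $pI\eta\le2p\eta/\delta_*\le C\delta_*$ of the point where $E^{(m)}$ was last computed. The claim follows because $DA^{(m)}$ is Lipschitz.

Integrating along the segment, and using that $Q^{(m)}$ is Lipschitz, we get
$$\|a^{(m)}(x_t)-A^{(m)}(x_t)\|\le c_0\tau+C\delta_*r,\qquad\|b^{(m)}-Q^{(m)}(x_t)\|\le c_0\tau+Cr.$$
By Lemma A.1, $E^{(m)}$ and $b^{(m)}$ are bounded and $\|\bar E\|,\|\bar b\|\le c_0\tau$. Lemma A.2 bounds the total error by $C(c_0\tau+\delta_*r)\le Cc_0\tau$. ∎

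### A.3 Proof of Convergence Theorem

**Descent.** By Lemma A.3, a returned point has $\|\nabla h\|\le5\tau/8$. Every step taken satisfies
$$h(x_{t+1})\le h(x_t)-\eta\big(\|\nu_t\|-\tau/8\big)+\bar L\eta^2/2\le h(x_t)-\eta\tau/4.\tag{3}$$
Hence there are at most $T=16\bar L\Delta/\epsilon$ steps, and $\|x_t\|,\|y_{x_t}\|\le C/\tau$ throughout.

**Subproblems.** Each of $y_x$, $u_x$ and the columns of $Y_x$ minimizes an average of $\mu$-strongly convex, $L$-smooth functions held by the clients. The local lower problem and the local linear system are problems of the same kind on one client. All solutions have norm at most $C/\tau$.

Gradient descent with step $1/L$ contracts by the factor $1-\mu/L$. Gradient errors of size $e$ add at most $e/\mu$ to its final error. The solutions of the linear systems depend Lipschitz continuously on the computed lower variable. It therefore suffices to run $O(\log(p/\epsilon))$ iterations with a tolerance $e$ polynomial in $\epsilon/p$.

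Since $\|\nabla_yg^{(m)}(x,y)\|\le\zeta_g+L\|y-y_x\|$, every transmitted vector has norm polynomial in $1/\epsilon$. Rounding to $O(\log(Mpd/\epsilon))$ bits per coordinate meets the tolerance. With noisy oracles, we average polynomially many samples for each evaluation. By Chebyshev's inequality and a union bound, all evaluations meet the tolerance with probability at least $1-\epsilon$.

**Counting.** Step 2 costs $\tilde O(pT)$ bits per client. There are at most $1+T/I=O(1+\delta_*/\epsilon)$ synchronizations, each costing $\tilde O(d)$ bits.

If $\delta_*<\delta$, the slopes require at most $p(1+T/(pI))$ further linear solves. This number is $O(\delta_*/\epsilon)$, because $p=\delta_*^2/\tau\le\delta_*/\epsilon$. The bounds on rounds and oracle calls follow from the same count. This proves (a).

With zero tilts, Lemmas A.1 and A.2 give
$$\|\nabla h_{\rm loc}-\nabla h\|\le C\big(\zeta_g+\delta(\zeta_f+\zeta_H)\big).$$
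Under the hypothesis of (b), this bound replaces Lemma A.3. ∎

### A.4 Proof of Proposition 4.2

We have $\|y_x^{(m)}-y_x\|\le\zeta_g/\mu$, so $|h-h_{\rm loc}|\le C\zeta_g$. If each client sends a rounded value of $f^{(m)}(x,y_x^{(m)})-f^{(m)}(0,y_0^{(m)})$, all parties learn $h(x)$ to error $C\zeta_g$, up to a fixed additive constant.

Evaluate this estimate on a $\zeta_g$-net of the ball of radius $C'\zeta_g/\tau$ around the current point. The net has $\epsilon^{-O(p)}$ points. Move to the best point if it improves the estimate by at least $\zeta_g$, and repeat. After $O(1/\zeta_g)$ moves we stop at a point $x'$ such that $h\ge h(x')-C\zeta_g$ on its ball, where $C$ does not depend on $C'$.

Now run Algorithm 1 from $x'$, with $\delta$ in place of $\delta_*$. By Eq. (3), it decreases $h$ by at least $\tau/4$ per unit of distance travelled. For large $C'$ it must therefore stop inside the ball, after $O(\zeta_g/\epsilon)$ steps and $O(1+\zeta_g\delta/\epsilon)$ synchronizations. ∎

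## B Proof for the Lower Bound

All constants in this section are absolute, and $t$ denotes a coordinate of the upper variable, which we call the clock. Fix the following smooth functions:

- $S$ is nondecreasing, equals $0$ on $(-\infty,0]$, and satisfies $S(z)+S(1-z)=1$.
- $\chi$ is nonincreasing, equals $1$ on $[0,1]$ and equals $0$ on $[2,\infty)$. We put $\beta(z)=\chi(4z)$.
- $\gamma$ is nonincreasing with values in $[0,5]$. It is constant on $[0,1/8]$, vanishes on $[5,\infty)$, and has $\gamma'\le-1$ on $[1/4,4]$.
- $\psi$ is convex, vanishes on $[0,2]$, and has $\psi'=1$ on $[3,\infty)$.

### B.1 A Long Chain in Few Dimensions

Each link of the chain is a well around a password. To reuse coordinates, we fill old wells and transfer their depth to wider ones.

**Tokens.** Traverse a complete binary tree of height $K\ge1$ in depth-first order. Record one token on entering each node and one on leaving it. This gives tokens $1,\dots,N$, where $N=2^{K+2}-2$.

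Leaves have level $0$. A token $i$ at level $l$ has radius $r_i=2^l$, so consecutive radii differ by a factor of at most two. For $1<i<N$, let $\pi(i)>i$ be the exit token of the parent of the node of $i$.

**Registers.** The variable $v$ consists of $8(K+1)$ registers, each in $\mathbb R^k$. The register of a token is determined by its level, by whether it is an entry or an exit, and by the position of its node within the level modulo four. Let $z_i$ be the register of token $i$ divided by $r_i$.

For $2\le i\le N$, take a password $w_i\in\{\pm k^{-1/2}\}^k$ and put
$$\rho_i=\|z_i-w_i\|,\qquad\beta_i=\beta(\rho_i),\qquad\gamma_i=\gamma(\rho_i).$$
Set $\beta_1=1$ and $\gamma_0=\gamma_1=\gamma_{N+1}=0$. Let $\Psi(v)$ be the sum over all registers $v'$ of $2^l\psi(\|v'\|/2^l)$, where $l$ is the level of $v'$.

**Schedule.** Let $\Lambda=360\|S'\|_\infty$ and $r_{N+1}=r_N$. Put $t_1=0$ and, for $1\le i\le N+1$,
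$$t_{i+1}=t_i+\Lambda r_i,\qquad S_i(t)=S\Big(\frac{t-t_i}{\Lambda r_i}\Big).$$
For $i\le0$, put $t_i=-\infty$ and $S_i=1$. For $1\le i\le N$, define
$$\theta_i=S_{i-1}-S_i,\qquad\omega_i=S_{i-2}-S_{i+1}.$$
The function $\theta_i$ is nonnegative and vanishes outside $(t_{i-1},t_{i+1})$. On that interval $\omega_i=1$, and $\omega_i$ vanishes outside $(t_{i-2},t_{i+2})$. Also $\sum_i\theta_i\le1$, with equality for $t\le t_N$.

**Depths.** For $i\ge2$, define
$$\alpha_i=\int\theta_i=\frac\Lambda2(r_{i-1}+r_i)\in\Big[\frac34\Lambda r_i,\frac32\Lambda r_i\Big],\qquad V_i=3\alpha_i+\sum_{j:\pi(j)=i}V_j.$$
The radii of the tokens in the subtree of the node of $i$ sum to at most $2(K+1)r_i$. Hence $V_i\le9\Lambda(K+1)r_i$, and $V_i/\alpha_i\le\bar K:=12(K+1)$.

Define $b_i(t)$ by $b_i(0)=0$ and
$$b_1'=3\theta_1,\qquad b_i'=V_i\Big(\frac{\theta_i}{\alpha_i}-\frac{\theta_{\pi(i)}}{\alpha_{\pi(i)}}\Big)\quad(1<i<N),\qquad b_N'=\frac{V_N\theta_N}{\alpha_N}.$$
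For $1<i<N$, the derivative $b_i'$ has integral zero and changes sign once, from positive to negative. So $b_i$ vanishes outside $(t_{i-1},t_{\pi(i)+1})$, and $0\le b_i\le V_i$. The last inequality also holds for $i=N$.

The chain function is
$$F(t,v)=t+\Psi(v)-\sum_{i=1}^NP_i,\qquad P_i=\beta_i\big[b_i(t)+r_i\omega_i(t)(\gamma_{i-1}+\gamma_i+\gamma_{i+1})\big].\tag{4}$$

**Lemma B.1.** *At any time $t$, at most one token of each register has a nonzero time coefficient in Eq. (4). The function $t+\Psi$, and every sum of a subset of the $P_i$, have first and second derivatives bounded by $CK^2$. Moreover $F(0,0)\le0$ and $\inf F\ge-CK2^K$.*

*Proof.* The two root tokens have registers of their own. Any other token $j$ appears only for $t\in[t_{j-3},t_{\pi(j)+2}]$. Suppose $j<j'$ share a register. Then another node lies strictly between the parents of their nodes, on the same level as those parents. Its subtree has at least six tokens, all between $\pi(j)$ and $j'$. Hence $j'\ge\pi(j)+7$, and the two time intervals are disjoint.

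It follows that only $O(K)$ of the $P_i$ are nonzero near any given time. Derivatives of order $o\le2$ of $\beta_i$, $\gamma_i$, $\gamma_{i\pm1}$ and $\omega_i$ are $O(r_i^{-o})$. Also $|b_i'|,|b_i''|\le CK$, and $b_i\le CKr_i$ for $i\ge2$, while $\beta_1$ is constant. So each $P_i$ has first and second derivatives $O(K)$. Each of the $O(K)$ terms of $\Psi$ has bounded first and second derivatives.

All $P_i$ are nonnegative at $t=0$, so $F(0,0)\le0$. The definition of $V_i$ gives $\sum_ib_i'=3\sum_i\theta_i$. Therefore
$$\sum_ib_i\beta_i\le\sum_ib_i\le3\min\{t,t_{N+1}\}.$$
At most four of the $\omega_i$ are nonzero at once. Hence $F\ge-2t_{N+1}-C2^K$, where $t_{N+1}=2\Lambda(K+1)2^K$. ∎

**Lemma B.2.** *If $\|\nabla F(t,v)\|<1/(8\bar K)$, then $\beta_N=1$.*

*Proof.* On $[t_j,t_{j+1}]$, only $\omega_{j-1}$ and $\omega_{j+2}$ can vary. Their contribution to $\partial_tF$ is at most $15(2+4)\|S'\|_\infty/\Lambda=1/4$ in absolute value. Thus
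$$\Big|\partial_tF-1+\sum_i\theta_i\Gamma_i\Big|\le\frac14,\tag{5}$$
where $\Gamma_1=3$ and $\Gamma_i=\alpha_i^{-1}\big(V_i\beta_i-\sum_{\pi(j)=i}V_j\beta_j\big)$ for $i\ge2$. We always have $\Gamma_i\le\bar K\beta_i$, and $\Gamma_i\ge3$ whenever $\beta_i=1$.

Let $U=\{i:\theta_i(t)>0\}$. It consists of at most two consecutive tokens. If $\beta_i<1/(4\bar K)$ for every $i\in U$, then Eq. (5) gives $\partial_tF\ge1/2$, a contradiction. So some $i\in U$ has $\beta_i\ge1/(4\bar K)$, and for this token $\omega_i(t)=1$.

Suppose some $j\in U\setminus\{1\}$ has $\rho_j>1/4$. Move its register at unit speed towards $r_jw_j$. By Lemma B.1, this affects the terms $P_{i'}$ only through $\beta_j$ and $\gamma_j$. These factors do not decrease and have nonnegative coefficients, so no $P_{i'}$ decreases. The term $\Psi$ does not increase, because $\langle w_j-z_j,z_j\rangle\le0$ when $\|z_j\|\ge1$. There are two cases:

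- If $\rho_j\le4$, then $P_i$ increases at rate at least $\beta_ir_i/r_j\ge1/(8\bar K)$.
- If $\rho_j>4$, then $\|z_j\|>3$, and $\Psi$ decreases at rate at least $(\|z_j\|-1)/(\|z_j\|+1)\ge1/2$.

Both cases contradict the hypothesis. So $\beta_j=1$ for every $j\in U$.

If $N\notin U$, then $t<t_N$ and $\sum_i\theta_i=1$. Eq. (5) then gives $\partial_tF\le-7/4$, again a contradiction. Hence $N\in U$ and $\beta_N=1$. ∎

### B.2 Locking the Chain with the Lower Level

Let $n\ge1$ be an integer, let $\ell$ be at least a large constant, and put $R=n\ell$.

Each leaf has exactly one token of odd index. Among these $2^K$ tokens, greedily select $i_1<\dots<i_{N'}$ whose times $T_j:=t_{i_j}$ are at least $4\ell$ apart. Distinct token times are at least one apart, so
$$N'\ge\max\{1,\ 2^K/(5\ell)\}.\tag{6}$$
For $\ell\ge6\Lambda$, the function $\omega_{i_j}$ vanishes when $|t-T_j|\ge\ell$.

**Keys.** Take keys $\xi_1,\dots,\xi_{N'}\in\{\pm d^{-1/2}\}^d$. Call them *regular* if every matrix formed by at most $n$ consecutive keys has norm at most the constant of Proposition C.3.

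Add a variable $s\in\mathbb R^n$, and let $e_j$ be its basis vector with index $j$ modulo $n$. Write $\mathrm{cl}(z)=\chi(\|z\|/R)z$, and define
$$\Xi(t)=\sum_j\chi\Big(\frac{|t-T_j|}{R}\Big)\xi_je_j^\top,\qquad\phi(t,s)=\frac1\ell\,\Xi(t)\,\mathrm{cl}(s),\qquad Z(t,s,y)=\langle\phi(t,s),\mathrm{cl}(y)\rangle.$$
At most $n$ consecutive indices satisfy $|t-T_j|<2R$, and their vectors $e_j$ are distinct. For regular keys, the derivative of $\Xi$ of order $o\le3$ therefore has norm $O(R^{-o})$. The corresponding derivative of $\mathrm{cl}$ has norm $O(R^{1-o})$. Consequently
$$\|\phi\|\le CR/\ell,\qquad\|D\phi\|\le C/\ell,\qquad\|D^oZ\|\le CR^{2-o}/\ell\quad(o=1,2,3).\tag{7}$$

The following penalty makes $s$ select the key that is needed at time $t$:
$$s^*(t)=\ell\sum_j\chi\Big(\frac{|t-T_j|}{\ell}\Big)e_j,\qquad W(t,s)=\sqrt{1+\|s-s^*(t)\|^2}.$$
Both $s^*$ and $W$ have first and second derivatives $O(1)$. When $|t-T_j|\le\ell$, we have $s^*(t)=\ell e_j$ and $\phi(t,s^*(t))=\xi_j$.

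**The clients.** Obtain $\hat P_{i_j}$ from $P_{i_j}$ by multiplying its term $\gamma_{i_j+1}$ by the lock $\beta(\|y-\xi_j\|)$. For all other tokens let $\hat P_i=P_i$.

Divide the clients into teams A and B of sizes $M_A=\lceil M/2\rceil$ and $M_B=\lfloor M/2\rfloor$. Both sizes are at least $M/3$. With upper variable $X=(t,v,s)$, the members of the two teams hold
$$\hat f_A=t+\Psi+W-\frac M{M_A}\sum_{i\text{ odd}}\hat P_i,\qquad\hat g_A=\frac12\|y\|^2,$$
$$\hat f_B=t+\Psi+W-\frac M{M_B}\sum_{i\text{ even}}\hat P_i,\qquad\hat g_B=\frac12\|y\|^2-\frac M{M_B}Z.$$
Let $\hat h$ be the objective of Eq. (1) for these functions, and let $X_0=(0,0,s^*(0))$.

**Lemma B.3.** *Suppose the keys are regular. Then $\hat h(X_0)-\inf\hat h\le CK2^K$, and $\|\nabla\hat h(X)\|\le c/K$ implies $\beta_N=1$.*

*Proof.* For large $\ell$, Eq. (7) shows that $\hat g_A$ and $\hat g_B$ are strongly convex in $y$ and that $\|\phi\|<R$. On the ball $\|y\|<R$, the average lower objective equals $\frac12\|y\|^2-\langle\phi,y\rangle$. Its minimizer is therefore $\phi$, and
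$$\hat h=F+W+\sum_jG_j\big(1-\beta(\|\phi-\xi_j\|)\big),\qquad G_j=\omega_{i_j}\beta_{i_j}\gamma_{i_j+1}\in[0,5].\tag{8}$$
At most one $G_j$ is nonzero at any time.

Consider first the open set where $\|s-s^*(t)\|<1$. If $G_j\ne0$ there, then $\|\phi-\xi_j\|\le C/\ell\le1/4$. So $\hat h=F+W$ on this set. In particular $\hat h(X_0)\le1$. Since $\hat h\ge F+1$ everywhere, Lemma B.1 gives the bound on the gap. On the same set, $|\partial_tW|\le C\|\nabla_sW\|=C\|\nabla_s\hat h\|$. Hence $\|\nabla F\|\le C\|\nabla\hat h\|$, and Lemma B.2 applies.

Outside this set, $\|\nabla_sW\|\ge1/\sqrt2$, while the sum in Eq. (8) has $s$-gradient of norm at most $C/\ell\le1/4$. Thus $\|\nabla\hat h\|>1/4$ there. ∎

### B.3 Choice of Parameters

By Lemma B.1, the first and second derivatives of $\hat f_A$ and $\hat f_B$ are bounded by $C_0K^2$. The locks add only $O(1)$ to these bounds, since they occur at tokens of radius one. We also take $C_0$ at least as large as the constant in the gap bound of Lemma B.3.

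For large constants $C_1,C_2,C_3$, let $K$ be the largest integer with $C_1^2K^62^K\epsilon\le1$, and set
$$\lambda=C_1K^3\tau,\qquad k=\Big\lfloor\frac{p/2-1}{8(K+1)}\Big\rfloor,$$
$$n=\min\Big\{\Big\lfloor\frac p2\Big\rfloor,\Big\lfloor\frac{\zeta_g}{C_2\lambda}\Big\rfloor\Big\},\qquad\ell=C_3\max\Big\{\frac1{\zeta_H},\frac1{\sqrt{\lambda n}}\Big\}.$$
The hypotheses of Theorem 4.1 ensure that $n\ge1$, that $2\lambda\le\zeta_f$, and that $k\ge CK$ with $C$ as large as we need. The variable $X$ has at most $p$ coordinates, and we leave any remaining coordinates unused. We also have
$$2^K\ge\frac c{\epsilon\log^6(1/\epsilon)},\qquad k\ge\frac{cp}{\log(1/\epsilon)},\qquad\frac1\ell\ge c\delta_*.\tag{9}$$

Each client receives the rescaled functions of its team:
$$f^{(m)}(x,y)=\frac{\lambda^2}{C_0K^2}\,\hat f\Big(X_0+\frac x\lambda,\frac y\lambda\Big),\qquad g^{(m)}(x,y)=\lambda^2\,\hat g\Big(X_0+\frac x\lambda,\frac y\lambda\Big).$$

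**Lemma B.4.** *For regular keys, this instance satisfies the assumptions of Theorem 4.1, and every $\epsilon$-stationary point has $\beta_N=1$.*

*Proof.* Each $f^{(m)}$ is $1$-smooth with gradient norm at most $\lambda\le1$. The gradients of two clients differ by at most $2\lambda\le\zeta_f$.

By Eq. (7), the first, second and third derivatives of $g^{(m)}-\frac12\|y\|^2$ are bounded respectively by
$$C\lambda n\le\zeta_g,\qquad C/\ell\le\zeta_H/2\le1/2,\qquad C/(\lambda n\ell^2)\le1.$$
This verifies Assumptions 3.2 and 3.4. The initial gap is at most $\lambda^22^K\le1$, and $\|y_0\|\le C\lambda n\le1$.

Finally, $\|\nabla h\|\le\tau$ implies $\|\nabla\hat h\|\le C_0/(C_1K)$. For large $C_1$, Lemma B.3 applies. ∎

### B.4 Proof of Theorem 4.1

First suppose $d\ge p$. Draw all passwords and keys independently and uniformly. By Proposition C.3, the keys are regular except with probability $2Ne^{-d}\le1/10$. We can therefore fix the randomness of the protocol so that, with probability at least $1/2$ over the instance, the keys are regular and the output is $\epsilon$-stationary.

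Let $q$ be the query budget. By Eq. (9), we may assume $q+1\le e^{k/8}$. We extend the protocol to arbitrary oracle answers, stopping it whenever it would exceed a budget. We order the queries by letting each client make its queries just before it writes or outputs.

We work in the unscaled coordinates. A point *hits* $w_i$ if $\rho_i\le1/2$, and it hits $\xi_j$ if $\|y-\xi_j\|\le1/2$. By convention, every point hits $w_1$. If a point does not hit a password or key, the corresponding factor $\beta$ vanishes in a neighborhood of that point.

For $i\ge2$, a query *opens* $w_i$ if all of the following hold:

- It is made by the team that holds $\hat P_{i-1}$.
- It hits $w_{i-1}$.
- If $i-1=i_j$ for some $j$, it also hits $\xi_j$.

**Step 1: passwords are found in order.** Call it a violation if a query, or the output, hits some $w_i$ with $i\ge2$ that no earlier query has opened.

Consider the first violation, and suppose it concerns $w_i$. No earlier query opened or hit $w_i$. No earlier query hit $w_{i+1}$ either, since that password would first have had to be opened, which requires a hit on $w_i$.

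The password $w_i$ occurs only in $\hat P_{i-1}$, $\hat P_i$ and $\hat P_{i+1}$. So all earlier answers agree with those of the instance in which $\beta_i$ and $\gamma_i$ are replaced by zero. The run on that instance is independent of $w_i$. By Proposition C.1 and a union bound, a violation has probability at most
$$N(q+1)e^{-3k/8}\le Ne^{-k/4}\le1/10.$$

By Lemma B.4, a successful output hits $w_N$. If there is no violation, backward induction shows that all of $w_2,\dots,w_N$ were opened. So with probability at least $2/5$, the queries of team A hit all the passwords $w_3,w_5,\dots,w_{N-1}$ and all $N'$ keys.

**Step 2: hitting them requires communication.** Condition on the even passwords, and fix one of the at most $2^B$ transcripts. Given this transcript, team A is a deterministic algorithm that makes at most $q$ queries to $\hat f_A$ and $\hat g_A$.

In these two functions, an odd password $w_i$ occurs only in $\hat P_i$, which has the factor $\beta_i$. A key occurs only in its lock. Each answer therefore depends only on the odd passwords and keys that the query hits. Propositions C.1 and C.2, with a union bound over transcripts, give
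$$\frac25\le2^B\big(qe^{-3k/8}\big)^{N/2-1}\big(qe^{-3d/8}\big)^{N'}\le2^B\exp\Big(-\frac k4\Big(\frac N2-1\Big)-\frac d4N'\Big).$$
Hence $B\ge c(k2^K+dN')$. By Eqs. (6) and (9),
$$B\ge c\Big(\frac p{\epsilon\log^7(1/\epsilon)}+\frac{\delta_*d}{\epsilon\log^6(1/\epsilon)}+d\Big).$$

If $d<p$, use the same construction with no keys, so that $\phi=0$ and $s^*=0$. The argument gives the first of these three terms. This suffices, because in that case $(p+\delta_*d)/\epsilon+d\le3p/\epsilon$. ∎

## C Useful Propositions

**Proposition C.1.** *If $w$ is uniform on $\{\pm k^{-1/2}\}^k$ and $z$ is fixed, then $\Pr(\|z-w\|\le1/2)\le e^{-3k/8}$.*

*Proof.* The event implies $z\ne0$ and $\langle w,z/\|z\|\rangle\ge\sqrt3/2$. Apply Hoeffding's inequality. ∎

**Proposition C.2.** *Consider finitely many independent secrets, such that any fixed query hits secret $j$ with probability at most $\varrho_j$. Suppose each answer is a fixed function of the query and of the indices and values of the secrets it hits. Then a deterministic adaptive algorithm with $q$ queries hits all the secrets with probability at most $\prod_j(q\varrho_j)$.*

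*Proof.* For each $j$, fix a candidate $n_j\in\{1,\dots,q\}$ for the time of the first hit on secret $j$. Simulate the algorithm, answering query number $o$ as though only the secrets with $n_j\le o$ existed. If the $n_j$ are the true first hitting times, the simulation agrees with the real run.

In the simulation, query $n_j$ depends only on the secrets with $n_{j'}<n_j$. Expose the secrets in increasing order of $n_j$. The probability that query $n_j$ hits secret $j$ for every $j$ is then at most $\prod_j\varrho_j$. Summing over the choices of $(n_j)$ proves the claim. ∎

**Proposition C.3** (a case of [21, Theorem 4.4.5]). *Let $n\le d$. A $d\times n$ matrix with independent uniform entries in $\{\pm d^{-1/2}\}$ has operator norm at most an absolute constant, with probability at least $1-2e^{-d}$.*
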